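\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ramp}{Ramp}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\NN}{NN}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A One-Step Proof for Curriculum Learning of Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia and Mossel proved that a two-layer network trained by stochastic gradient descent (SGD) learns $k$-parities on $d$ bits in polynomial time, provided that it sees biased inputs before uniform ones. They gave separate proofs for the hinge loss and the covariance loss, each ending with a convergence analysis of the output layer. We give one short proof for both losses, in the same training model, with no convergence analysis. Its only outside ingredient is Hoeffding's inequality. The conclusion is also stronger: for every $1\le k\le d$, a network with $k+1$ hidden units has zero loss on all inputs after one step on $O(d^2k^2\log(d/\delta))$ biased samples, with probability $1-\delta$. A short supplement covers the schedule in which the output layer is reset to zero and then learned from uniform samples.
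\end{abstract}

\section{Introduction}
In \emph{curriculum learning} (CL), a learner receives easy examples before hard ones~\cite{BLCW09}. Cornacchia and Mossel~\cite{CM23} gave a setting in which the benefit can be proved. The target is a parity $\chi_S(x)=\prod_{j\in S}x_j$ on $\{\pm1\}^d$, where the size $k$ of $S$ is known and $S$ itself is not. On uniform inputs this problem is hard for gradient methods of limited precision~\cite{AS20}. The main theorem of~\cite{CM23} says that a two-layer network solves it in $d^{O(1)}$ time if training begins on biased inputs.

A bias helps for the following reason. Suppose that the bits are independent with mean $\mu\in(0,1)$. The product $\chi_S(x)x_j$ is a monomial of degree $k-1$ when $j\in S$, and of degree $k+1$ otherwise. Hence
\begin{equation}\label{eq:corr}
\E[\chi_S(x)\,x]=\mu^{k+1}\one+\Delta\,\one_S,\qquad \Delta:=\mu^{k-1}-\mu^{k+1}\in(0,1),
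\end{equation}
where $\one$ is the all-ones vector and $\one_S$ is the indicator vector of $S$. The first gradient therefore reveals $S$. To get from there to a trained network, the two proofs in~\cite{CM23} use twelve lemmas and a convergence theorem for convex SGD. Two observations shorten the route.

First, the term $\mu^{k+1}\one$ does not depend on $S$, so the initial weights can cancel it. After one step, each hidden unit then sees a single number, the count $h(x)$ of negative bits in $S$. The hinge loss proof in~\cite{CM23} keeps this term, and needs a grid of order $d^2$ units to separate two different counts.

Second, the label is $(-1)^{h(x)}$, and this function of $h$ does not depend on $S$ either. One would like to place it in the initial output weights. The obstacle is that the gradient of a hidden unit is proportional to its output weight, so with frozen output weights the step produces a monotone function of $h$. However, the training rule of~\cite{CM23} subtracts a common constant from the output weights at the first step. If that constant is $8$, a ReLU unit with initial output weight $r>0$ ends up with a coefficient proportional to $r(r-8)$. This can have either sign, so we solve a quadratic equation for each unit, and no further optimization is needed.

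\paragraph{Contributions.}
\begin{enumerate}
\item We prove both forms of the main theorem of~\cite{CM23} by one argument with two elementary lemmas (Theorem~\ref{thm:main}). It gives zero error at the last iterate, improves the bounds on width, batch size and number of steps, and drops the assumptions that $k,d$ are even and that $k\le d/2$.
\item We show that the second observation is optional. If the output layer is reset to zero, as it is in~\cite{CM23}, the same two lemmas and the perceptron argument show that the uniform stage learns it (Theorem~\ref{thm:zero}).
\end{enumerate}
The separate lower bound of~\cite{CM23} for Hamming mixtures is not treated here.

\subsection{Related Work}
\textbf{Parities on uniform inputs.} Hardness for statistical queries goes back to~\cite{Kea98}, and~\cite{AS20} proves it for noisy gradient descent. Barak et al.~\cite{BEG22} analyse SGD at cost $d^{O(k)}$. Nachum and Yehudayoff~\cite{NY19} learn symmetric functions, including the full parity, from a designed initialization. There the support is known, and a margin argument in the style of Novikoff~\cite{Nov62} gives convergence. Our Appendix~\ref{app:zero} uses this classical argument.

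\textbf{Parities on non-uniform inputs.} The closest antecedent of our proof is due to Malach, Kamath, Abbe and Srebro~\cite{MKAS21}. They attach a fixed parity module of logarithmic depth to a linear predictor, and reach zero loss in one gradient step. The idea of learning only the support and building in the rest is theirs. We carry it out inside a fully connected two-layer network. Daniely and Malach~\cite{DM20} use one step to find features and a convex analysis to fit the output layer, which is the scheme followed in~\cite{CM23}. Medvedev et al.~\cite{MAC26} learn noisy parities from a single shifted distribution, with an $\ell_1$ penalty on the first layer followed by training of the second.

\textbf{Curriculum learning.} Abbe, Cornacchia and Lotfi~\cite{ACL23} extend~\cite{CM23} to a fixed dataset of mixed inputs and, for a covariance loss, to bounded learning rates. Their hinge loss theorem retains the width $\tilde\Theta(d^2)$ and the batch size $\tilde\Theta(d^{10}/\epsilon^2)$ of~\cite{CM23}. From~\cite{CM23} we take the model, the identity~\eqref{eq:corr}, and the device of starting the units in their linear range. The expansion of parity in $k+1$ ReLUs is standard, and appears in Appendix~B of that paper.

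\section{Definitions and Main Results}
Throughout, $1\le k\le d$, $|S|=k$ and $y=\chi_S(x)$. We write $z_+=\max\{z,0\}$, and $\Rad(p)$ is the law of a sign that equals $+1$ with probability $p$. The network is
\[
\NN(x;\theta)=\sum_{i=1}^N a_i\,\sigma(w_i\cdot x+b_i),\qquad \theta=(a,b,w),
\]
where $\sigma$ is $\ReLU(z)=z_+$ or $\Ramp(z)=\min\{z_+,1\}$. The two activations agree on $(-\infty,1]$. The \emph{hinge loss} and the \emph{covariance loss} of a predictor $f$ at $x$ are, respectively,
\[
\bigl(1-yf(x)\bigr)_+\qquad\text{and}\qquad \bigl(1-(y-\E y)(f(x)-\E f)\bigr)_+ ,
\]
with means taken under the current input distribution.

\begin{definition}[SGD with a 2-CL strategy]\label{def:sgd}
Step $0$ draws $B$ independent inputs from $\Rad(p_1)^{\otimes d}$, and each later step draws $B$ fresh uniform inputs. If $\hat L_t$ is the average loss on batch $t$, evaluated at $\theta^t$, the updates are
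\begin{equation}\label{eq:sgd}
w_i^{t+1}=w_i^t-\gamma_t\nabla_{w_i}\hat L_t,\qquad
a_i^{t+1}=a_i^t-\xi_t\nabla_{a_i}\hat L_t+c_t,\qquad
b_i^{t+1}=b_i^t+d_t .
\end{equation}
The \emph{schedule} $(\gamma_t,\xi_t,c_t,d_t)$ is fixed in advance and is common to all units, and $c_t=d_t=0$ for $t\ge1$.
\end{definition}

This is a special case of the update rule in~\cite[Appendix~A.1]{CM23}, which also allows the biases to be trained and rescaled. Both proofs there take $c_0\ne0$. The covariance proof also takes $d_0\neq0$, while the hinge proof rescales the biases.

\begin{definition}[Generalization error]
The generalization error $\cL(\theta)$ is the expected loss of $\NN(\cdot\,;\theta)$ under the uniform distribution.
\end{definition}

Here is the result to be proved. The notation $\tilde\Theta$ hides logarithmic factors, and $\epsilon,\delta\in(0,1)$.

\begin{theorem}[{Main positive result of~\cite{CM23}, Theorems 3 and 4 there}]\label{thm:CM}
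In each setting below there are an initialization, a schedule and a 2-CL strategy for which, with probability at least $1-3\delta$, SGD reaches generalization error at most $\epsilon$ in $T$ steps.
\begin{enumerate}
\item[(a)] Hinge loss, $\sigma=\Ramp$, $k$ and $d$ even, $k\le d/2$:
\[
N=\tilde\Theta(d^2\log(1/\delta)),\qquad B=\tilde\Theta(d^{10}\epsilon^{-2}\log(1/\delta)),\qquad T=\tilde\Theta(d^6/\epsilon^2).
\]
\item[(b)] Covariance loss, $\sigma=\ReLU$, $k$ even:
\[
N=\tilde\Theta(k),\qquad B=\tilde\Theta(d^2k^3\epsilon^{-2}\log(1/\delta)),\qquad T=\tilde\Theta(k^4/\epsilon^2).
\]
\end{enumerate}
\end{theorem}

\section{Learning Parities}
We prove the following stronger statement in Appendix~\ref{app:main}.

\begin{theorem}[One step, either loss]\label{thm:main}
Take either loss and either activation. Let $1\le k\le d$, $\mu\in(0,1)$ and $p_1=(1+\mu)/2$, let $\Delta$ be as in~\eqref{eq:corr}, and suppose that
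\begin{equation}\label{eq:NB}
N\ge k+1,\qquad B\ge 512\,d^2\Delta^{-2}\log(2d/\delta).
\end{equation}
There are a deterministic initialization, invariant under permutations of the input coordinates, and values $\gamma_0,\xi_0,c_0,d_0$ with the following property. For every $S$ of size $k$, with probability at least $1-\delta$,
\[
\cL(\theta^t)=0\qquad\text{for all }t\ge1,
\]
whatever learning rates are used after step $0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:CM}]
Take $\mu=1-\frac1{2k}$. Bernoulli's inequality gives $\mu^{k-1}\ge\frac12$, and $1-\mu^2\ge\frac1{2k}$, so $\Delta\ge\frac1{4k}$. Theorem~\ref{thm:main} then gives error zero for every $N\ge k+1$, every $B\ge2^{13}d^2k^2\log(2d/\delta)$ and every $T\ge1$. These ranges include both (a) and (b).
\end{proof}

The initialization in Theorem~\ref{thm:main} depends on $k$, as do those of~\cite{CM23}, and carries no information about $S$. It does encode the map $h\mapsto(-1)^h$, which is why the uniform stage has nothing left to correct. In~\cite{CM23} the shift $c_0$ instead erases the output layer, and that map is learned from uniform samples. The next theorem, proved in Appendix~\ref{app:zero}, covers this schedule too. It is not needed for Theorem~\ref{thm:CM}.

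\begin{theorem}[Output layer learned from zero]\label{thm:zero}
Under the hypotheses of Theorem~\ref{thm:main}, there are a permutation-invariant initialization with equal output weights and a schedule with $a^1=0$ for which the following holds. If
\[
T\ge\frac{128(k+2)^4+32(k+2)^2\log(1/\delta)}{\epsilon},
\]
then for every $S$ of size $k$ we have $\frac1T\sum_{t=1}^T\cL(\theta^t)\le\epsilon$ with probability at least $1-2\delta$.
\end{theorem}

\begin{remark}
The proofs in~\cite{CM23} bound a minimum over the first $T$ iterates. Theorem~\ref{thm:zero} gives a guarantee of that kind, within the bounds of both (a) and (b). Theorem~\ref{thm:main} controls the last iterate.
\end{remark}

\begin{remark}
With $\mu=1-\frac1{2k}$, Theorem~\ref{thm:main} needs $O(dNB)=O(d^3k^3\log(2d/\delta))$ operations for either loss. The costs stated in~\cite{CM23} are $\tilde\Theta(d^{19})$ for the hinge loss and $\tilde\Theta(d^3k^8)$ for the covariance loss.
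\end{remark}

\section{Conclusion and Future Work}
Theorem~\ref{thm:CM} reduces to estimating the vector~\eqref{eq:corr} and applying a Lipschitz function of one variable. Like the original proofs, ours relies on a designed initialization and on the shifts in~\eqref{eq:sgd}. It does not explain the experiments of~\cite{CM23}, where ordinary training succeeds with a curriculum and the uniform stage is needed. An equally short analysis of that regime would be of interest.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof Setup}
Let $h(x)=\frac12(k-\one_S\cdot x)$ be the number of negative bits in $S$, so that $y=(-1)^{h(x)}$. We may assume $N=k+1$, since a surplus unit started at $w_i=0$, $b_i=-1$ has zero output and zero gradient forever (we will take $d_0<0$). Put
\[
\kappa=\frac{\Delta}{100\,d},\qquad
(\alpha,\beta)=\begin{cases}\bigl((\mu-\mu^{k+1})/\Delta,\ \Delta/2\bigr)&\text{for the hinge loss,}\\[2pt]
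(0,\ \Delta)&\text{for the covariance loss.}\end{cases}
\]
Given numbers $r_1,\dots,r_{k+1}\in[4,10]$, to be chosen at the end, the initialization and the first step are
\begin{gather*}
a_i^0=\frac{r_i}{\kappa},\qquad w_i^0=\frac{\kappa r_i\alpha}{2}\,\one,\qquad b_i^0=\frac12+\kappa r_i\Bigl(i-\frac k2\Bigr),\\
\gamma_0=\frac{\kappa^2}{2\beta},\qquad \xi_0=0,\qquad c_0=-\frac8\kappa,\qquad d_0=-\frac12 .
\end{gather*}
We use Hoeffding's inequality~\cite{Hoe63} in this form: an average of $B$ independent variables in $[-M,M]$ differs from its mean by more than $s$ with probability at most $2\exp(-Bs^2/(2M^2))$.

\subsection{First Step: Counting the Negative Bits in the Support}

\begin{lemma}\label{lem:step}
With probability at least $1-\delta$, there is a function $\hat h$ with $|\hat h-h|\le\frac18$ on $\{\pm1\}^d$ such that
\[
\sigma(w_i^1\cdot x+b_i^1)=\kappa r_i\,\bigl(i-\hat h(x)\bigr)_+\qquad\text{for all $i$ and $x$.}
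\]
\end{lemma}

\begin{proof}
Since $0\le\alpha\le1/\Delta$, every initial pre-activation is within $10\kappa\bigl(\frac{d}{2\Delta}+\frac{3d}2\bigr)\le\frac15$ of $\frac12$. So all units have slope $1$, and the initial output exceeds $1$ on every input. For the hinge loss, only samples with $y=-1$ therefore contribute to the gradient. For the covariance loss, $w^0=0$ makes the output constant, so every sample has loss $1$ and contributes. Thus the negative gradient in $w_i$ at a sample $x$ is $a_i^0\,g(x)$, where
\[
g(x)=\tfrac12(y-1)\,x\quad\text{(hinge)},\qquad g(x)=(y-\mu^k)(x-\mu\one)\quad\text{(covariance)}.
\]
In both cases \eqref{eq:corr} gives $\E g=\beta(\one_S-\alpha\one)$, and $\|g/\beta\|_\infty\le4/\Delta$.

Let $\hat g$ be the batch average of $g$. The vector $u=\alpha\one+\hat g/\beta$ has mean $\one_S$. By Hoeffding's inequality, a union bound and~\eqref{eq:NB}, we have $\|u-\one_S\|_\infty\le\frac1{4d}$ except with probability at most $2d\exp(-B\Delta^2/(512d^2))\le\delta$. In that case $\hat h(x):=\frac12(k-u\cdot x)$ is within $\frac18$ of $h(x)$ for every $x$.

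The update~\eqref{eq:sgd} gives $w_i^1=w_i^0+\gamma_0a_i^0\hat g=\frac12\kappa r_i u$ and $b_i^1=\kappa r_i(i-\frac k2)$. Hence $w_i^1\cdot x+b_i^1=\kappa r_i(i-\hat h(x))$. This is at most $10\kappa(k+2)<1$, so either activation returns its positive part.
\end{proof}

\subsection{Second Step: Reading Off the Parity}

\begin{lemma}\label{lem:zigzag}
There are $J_1,\dots,J_{k+1}\in[-16,16]$, depending only on $k$, with the following property. If $|\hat h-h|\le\frac18$ on $\{\pm1\}^d$, then $f=\sum_iJ_i\,(i-\hat h)_+$ satisfies
\[
yf(x)\ge3\qquad\text{and}\qquad y\bigl(f(x)-\E f\bigr)\ge2\qquad\text{for all }x,
\]
where $\E f$ is the mean under the uniform distribution.
\end{lemma}

\begin{proof}
Let $F:\bR\to\bR$ be the continuous piecewise linear function with breakpoints $1,\dots,k+1$ that equals $4(-1)^m$ at $m=0,\dots,k$ and vanishes on $[k+1,\infty)$. Its slopes lie in $[-8,8]$. Let $J_i\in[-16,16]$ be the jump of its slope at $i$. Then $F(z)=\sum_iJ_i(i-z)_+$, because the two sides have the same slope jumps and both vanish for large $z$. Therefore
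\[
|f(x)-4y|=|F(\hat h(x))-F(h(x))|\le8\cdot\tfrac18=1 .
\]
This gives $yf(x)\ge3$. Since $\E y=0$, it also gives $|\E f|\le1$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $r_i=4+\sqrt{16+J_i}\in[4,10]$, so that $r_i(r_i-8)=J_i$. We have $a_i^1=(r_i-8)/\kappa$. On the event of Lemma~\ref{lem:step},
\[
\NN(x;\theta^1)=\sum_{i}\frac{r_i-8}{\kappa}\cdot\kappa r_i\,\bigl(i-\hat h(x)\bigr)_+=\sum_iJ_i\,\bigl(i-\hat h(x)\bigr)_+ .
\]
Both margins in Lemma~\ref{lem:zigzag} exceed $1$. So, under the uniform distribution, either loss vanishes at every input for all $\theta$ in a neighbourhood of $\theta^1$. All later gradients are then zero, which gives $\theta^t=\theta^1$ and $\cL(\theta^t)=0$ for all $t\ge1$.
\end{proof}

\begin{remark}
Both losses still vanish if $|f-4y|\le\frac32$. With the later learning rates set to zero, this slack accommodates two variants mentioned in~\cite{CM23}.

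\emph{Estimated means.} Suppose that step $0$ uses the batch means $\bar y,\bar x$ in the covariance loss. Then $\hat g$ becomes $\hat g-(\bar y-\mu^k)(\bar x-\mu\one)$. By Hoeffding's inequality, $|\bar y-\mu^k|\le\Delta/(16d)$ except with probability at most $\delta$. Each coordinate of $u$ then moves by at most $\frac1{8d}$, and the output moves by at most $\frac12$.

\emph{Inexact gradients.} Suppose instead that each coordinate of $\nabla_w\hat L_0$ is perturbed by at most $1/k$. Each pre-activation moves by at most $\gamma_0d/k\le\kappa/(100k)$. Since $|a_i^1|\le4/\kappa$, the output moves by at most $(k+1)/(25k)<\frac12$.
\end{remark}

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
Use the setup of Appendix~\ref{app:main} with all $r_i=8$, and give any surplus units the same output weight $8/\kappa$. Then $a^1=0$. Condition on a first batch for which Lemma~\ref{lem:step} holds. Put $R^2=(k+2)^3$, and take $\gamma_t=0$ and $\xi_t=1/(32\kappa^2R^2)$ for $t\ge1$.

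For $i\le k+1$ let $v_i=8\kappa a_i$ and $\phi_i(x)=(i-\hat h(x))_+\in[0,k+2]$. For the covariance loss, subtract from $\phi$ its uniform mean. In both cases the loss at $x$ is $(1-y\,v\cdot\phi(x))_+$ with $\|\phi(x)\|_2\le R$, and $v$ follows SGD from $v^1=0$ with learning rate $\eta=64\kappa^2\xi_t=2/R^2$. By Lemma~\ref{lem:zigzag}, the vector $J=(J_i)$ satisfies $y\,J\cdot\phi(x)\ge2$ for all $x$, and $R\|J\|_2\le\Lambda:=16(k+2)^2$.

\paragraph{Batch losses.} We have $v^{t+1}=v^t+\eta G$, where $G$ is $1/B$ times the sum of $y\phi(x)$ over the samples in batch $t$ with positive loss. (Samples at the kink of the hinge may be included or omitted.) If these samples form a fraction $q$ of the batch, then $\|G\|_2\le qR$ and $G\cdot(J-v^t)\ge q+\hat L_t$. Since $\eta R^2=2$ and $q^2\le q$,
\[
\|v^{t+1}-J\|_2^2\le\|v^t-J\|_2^2-2\eta(q+\hat L_t)+\eta^2q^2R^2\le\|v^t-J\|_2^2-2\eta\hat L_t .
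\]
Summing gives $\sum_{t\ge1}\hat L_t\le\|J\|_2^2/(2\eta)\le\Lambda^2/4$. Also $\|v^t-J\|_2\le\|J\|_2$, so the loss at any $x$ is at most $|(J-v^t)\cdot\phi(x)|\le\Lambda$.

\paragraph{Population losses.} Given the earlier batches, $\hat L_t\in[0,\Lambda]$ has mean $\cL(\theta^t)$. From $e^{-z}\le1-z/2$ on $[0,1]$ we get $\E[e^{-\hat L_t/\Lambda}\mid\text{earlier batches}]\le e^{-\cL(\theta^t)/(2\Lambda)}$. Conditioning successively,
\[
\E\exp\Bigl(\frac1\Lambda\sum_{t=1}^T\bigl(\tfrac12\cL(\theta^t)-\hat L_t\bigr)\Bigr)\le1 .
\]
By Markov's inequality, except with probability at most $\delta$,
\[
\sum_{t=1}^T\cL(\theta^t)\le2\sum_{t=1}^T\hat L_t+2\Lambda\log(1/\delta)\le\frac{\Lambda^2}{2}+2\Lambda\log(1/\delta)\le\epsilon T .
\]
Adding the failure probability of Lemma~\ref{lem:step} completes the proof. \qed

\end{document}
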